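\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\cH{\mathcal H}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\def\cJ{\mathcal J}
\def\tF{\widetilde F}
\def\d{\,\mathrm d}
\def\one{\mathbf 1}

\title[Long-run optimal control of analytic DDEs]{Exponential accuracy of Galerkin--Koornwinder approximations for the long-run optimal control of fully actuated analytic delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study nonlinear delay differential equations (DDEs) with one constant delay, real-analytic data, and an unconstrained additive control acting on every component. The cost is quadratic in the control and grows quadratically in the state, with bounded Hessian. For nonlinearities with bounded first and second derivatives, we prove that the value function of the Galerkin--Koornwinder system with $N$ modes differs from that of the DDE by at most $C(N^{-1}+Te^{-cN})$. This holds for large $N$, on bounded sets of $H^1$ histories, with constants independent of the horizon $T$. The optimal long-run average cost therefore converges exponentially, and an example rules out a faster rate. No convexity, stability or proximity to a bifurcation is assumed. A controller built from the reduced Hamilton--Jacobi--Bellman equation and a linear filter achieves the same accuracy in closed loop with the DDE. The estimate on value functions extends to a class containing all quadratic nonlinearities, provided a rate limit is imposed in the reduced problem. For the amplitude reduction problem of the Wright equation, with any delay, no such limit is needed: the error is $O(1/N)$ uniformly in $T\le\infty$, and the infinite-horizon controller drives the solution to zero.
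\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Delay differential equations (DDEs) describe sustained oscillations in population dynamics, optics and climate, and such oscillations typically have to be managed over many cycles. The optimal feedback is determined by a Hamilton--Jacobi--Bellman (HJB) equation on a space of histories. To compute it, one replaces the DDE by a system of ordinary differential equations (ODEs). Since an HJB equation can be solved only in low dimension, the practical question is how many ODEs a given accuracy requires.

Chekroun, Kr\"oner and Liu \cite{CKL} proposed to use for this purpose the Galerkin--Koornwinder (GK) systems of \cite{CGLW}. Building on \cite{CKL17}, they bounded the error on the value function by residual energies of controlled solutions, multiplied by a constant that is exponential in the horizon. Their hypotheses exclude a nonlinear dependence on the discrete delay. Their computations for the Wright equation near its Hopf bifurcation show nevertheless that a few modes give nearly optimal controls. They left open what happens further from the bifurcation, where they expected the required dimension to become prohibitive. The dimension of reduced control problems remains a concern in \cite{CL26}.

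For linear DDEs with quadratic costs, approximation on an infinite horizon is a classical subject \cite{Gib,IT,KS}. For nonlinear DDEs, convergence on a fixed horizon goes back to \cite{Ban,Dan}. Polynomial schemes are known to approximate characteristic roots and Hopf bifurcations with spectral accuracy \cite{WSVD}, and a similar accuracy is reported for $H^2$-norms in \cite{PM}. Horizon-independent perturbation estimates for nonlinear control problems are available locally, under stabilizability and second-order conditions \cite{GSS}. We know of no earlier rate for the global optimum of a nonlinear DDE control problem over long horizons. In that setting minimizers need not be unique, the value function need not be smooth, and the optimal regime need not be stationary.

In this article we treat analytic DDEs with one constant delay and an unconstrained, quadratically penalized control acting on every component. Under the growth conditions (A1)--(A2) of Sect.~\ref{sec:prelim}, which make the nonlinearity globally Lipschitz, we prove that
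\begin{equation}\label{eq:intro}
|v^T-v^T_N|\le C\Big(\frac1N+Te^{-cN}\Big)\qquad\text{for all }T>0,\ N\ge N_0;
\end{equation}
see Theorem~\ref{thm:value}. Here $v^T$ and $v^T_N$ are the full and reduced values at an initial history in a bounded subset of $H^1$. Thus the algebraic error is incurred only once, and $O(\log(1/\varepsilon))$ modes determine the optimal long-run average cost to within $\varepsilon$. Proposition~\ref{prop:sharp} shows that the exponential order cannot be improved.

Under the same assumptions, the reduced HJB equation yields a controller that attains the accuracy \eqref{eq:intro} in closed loop with the DDE (Theorem~\ref{thm:feedback}). Once initialized, it measures only the current value of the solution. Superlinear equations are covered in two ways. The estimate \eqref{eq:intro} holds for a class containing all quadratic nonlinearities if the reduced problem includes a rate limit (Theorem~\ref{thm:value}(ii)). The problem computed in \cite{CKL} is treated without modification, for every delay, in Theorem~\ref{thm:wright}.

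The main step is to bound the Galerkin error along a controlled trajectory \emph{by the suboptimality of that trajectory} (Theorem~\ref{thm:relative}). The cost is uniformly convex with respect to high temporal frequencies. We use this to show that a nearly optimal trajectory is close to an analytic one, on which the GK system is exponentially accurate. The slaving of high frequencies to low ones is in the spirit of the Amann--Zehnder reduction \cite{AZ}, and is a temporal counterpart of the high-mode parameterizations of \cite{CL15}. That analytic DDEs have analytic periodic solutions is due to Nussbaum \cite{Nus}.

Section~\ref{sec:theory} sets up the problem, analyzes the linear part of the GK systems and proves the estimates on value functions. Section~\ref{sec:feedback} deals with feedback, and Sect.~\ref{sec:wright} with the Wright equation. Section~\ref{sec:concl} lists the questions that remain.

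\section{Optimal control of DDEs over long horizons: Galerkin--Koornwinder approximations}\label{sec:theory}

We consider, for $m(t),u(t)\in\R^d$, the equation
\begin{equation}\label{eq:dde}
\dot m(t)=F\Big(t,m(t),m(t-\tau),\int_{t-\tau}^tm(s)\d s\Big)+u(t),\qquad m|_{[-\tau,0]}=\varphi\in H^1,
\end{equation}
and the cost
\begin{equation}\label{eq:cost}
\cJ^T(\varphi,u):=\int_0^T\Big[G(t,m(t))+\frac\mu2|u(t)|^2\Big]\d t,\qquad\mu>0.
\end{equation}
Every $u\in L^2$ for which the solution exists on $[0,T]$ is admissible. A rescaling of time preserves the form of this problem and commutes with the GK approximation, so we take $\tau=1$.

We fix $\kappa>0$ and always assume $\|\varphi\|_{H^1}\le\kappa$ and $N\ge2$. Positive constants $C,c$ may depend on $d,F,G,\mu,\kappa$, and hence on the original delay. They never depend on $N$ or $T$.

\subsection{Recasting the control problem}

Let $\cH:=L^2(-1,0;\R^d)\times\R^d$. A function $x\in H^1(-1,0)$ is identified with $(x,x(0))\in\cH$, so that $\|x\|^2=\|x\|_{L^2}^2+|x(0)|^2$. We define
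\[
\cA x:=(x',-x(0)),\qquad \cB f:=(0,f),\qquad \cC x:=\Big(x(0),\,x(-1),\,\int_{-1}^0x\d\theta\Big).
\]
The first two components of a vector $Z\in\R^{3d}$ are always called $m$ and $w$, and $\tF(t,Z):=F(t,Z)+m$.

The first $N$ Koornwinder polynomials, taken in each component, span the space $\cH_N$ of polynomials of degree less than $N$. Let $\Pi_N$ be the orthogonal projector onto $\cH_N$, and put $\cA_N:=\Pi_N\cA|_{\cH_N}$ and $\cB_N:=\Pi_N\cB$. The GK system of \cite{CGLW,CKL} reads
\begin{equation}\label{eq:lin}
\dot y=\cA_Ny+\cB_Nf,\qquad Z=\cC y,
\end{equation}
with $f=\tF(t,Z)+u$. The DDE has the same form, with $y(t)=m(t+\cdot)$ and $f=\dot m+m$. We treat it as the case $N=\infty$, where $\cH_\infty$ is $H^1$ with the norm of $\cH$ and $\Pi_\infty=\mathrm{Id}$. The index $\infty$ is usually omitted.

Since $u$ is unconstrained, we may minimize over $f$, which we call the \emph{input}. The dynamics is then linear and the running cost is
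\[
\cL(t,Z,f):=G(t,m)+\frac\mu2|f-\tF(t,Z)|^2 .
\]
For the solution of \eqref{eq:lin} with $y(a)=x$, we set
\[
I_N(a,b;x,f):=\int_a^b\cL(t,Z,f)\d t,\qquad v_N^T(a,x):=\inf_{f\in L^2}I_N(a,T;x,f).
\]
These are the value functions of \cite{CKL} for unconstrained controls. The optimal long-run average costs are
\[
\lambda_N:=\limsup_{T\to\infty}\frac1T\,v_N^T(0,\Pi_N\varphi),\qquad\lambda:=\lambda_\infty .
\]
When $T$ and $\varphi$ are understood we use the abbreviations of Table~\ref{tab}. Note that the two systems are compared at equal input, not at equal control.

\begin{table}[ht]
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
$Z_N,\ Z$ & outputs of \eqref{eq:lin} issued from $\Pi_N\varphi$ and $\varphi$, for the same input $f$\\
$J_N(f),\ J(f)$ & the corresponding costs over $[0,T]$\\
$v_N,\ v$ & their infima, $v^T_N(0,\Pi_N\varphi)$ and $v^T(0,\varphi)$\\
$X(f)$ & $1+J(f)-v$\\
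${[f]}$ & $\sup_t\|f\|_{L^2(t,t+1)}$, functions being extended by zero\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Stability and frequency response of the Galerkin--Koornwinder systems}

Let $P_j$ be the Legendre polynomial of degree $j$ on $[-1,0]$, with $P_j(0)=1$, and put
\[
q:=\tfrac12(P_N+P_{N-1}),\qquad k:=q'=\sum_{j<N}(2j+1)P_j .
\]
Then $\int kx\d\theta=x(0)$ for every $x\in\cH_N$. Testing \eqref{eq:lin} against $\cH_N$ shows that, for finite $N$, it is equivalent to
\begin{equation}\label{eq:tau}
\partial_ty-\partial_\theta y=\beta(t)k(\theta),\qquad\beta:=f-m-\dot m .
\end{equation}
The first lemma rests on a quadrature-weighted energy, a device familiar from spectral methods for transport equations \cite{GT}.

\begin{lem}\label{lem:stab}
For $N\le\infty$ there is a quadratic form $W$ on $\cH_N$ with $\frac12\|x\|^2\le W(x)\le\|x\|^2$ such that, along the solutions of \eqref{eq:lin},
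\begin{equation}\label{eq:diss}
\frac{\mathrm d}{\mathrm dt}W(y)+\frac14\big(\|y\|^2+|Z|^2\big)\le2m\cdot f .
\end{equation}
\end{lem}

\begin{proof}
Testing with $y$ gives $\frac{\mathrm d}{\mathrm dt}\|y\|^2=-|m|^2-|w|^2+2m\cdot f$. Let $N<\infty$. For the weight $|\theta|$, the polynomial $k$ is orthogonal to all polynomials of lower degree. Its zeros, together with $0$, are therefore the nodes $\theta_j$ of the Gauss--Radau rule. This rule has positive weights $\varpi_j$ and is exact up to degree $2N-2$. Hence $Q(x):=\sum_j\varpi_j|\theta_j||x(\theta_j)|^2$ lies between $0$ and $\|x\|_{L^2}^2$. Since $\theta_jk(\theta_j)=0$ for every $j$, Eq.~\eqref{eq:tau} gives
\[
\frac{\mathrm d}{\mathrm dt}Q(y)=-\int_{-1}^0\theta\,\partial_\theta|y|^2\d\theta=\|y\|_{L^2}^2-|w|^2 .
\]
For $N=\infty$ the same identity holds with $Q(x):=\int|\theta||x|^2\d\theta$. The form $W:=\|\cdot\|^2-Q/2$ thus has derivative $-|m|^2-\frac12|w|^2-\frac12\|y\|_{L^2}^2+2m\cdot f$. It remains to use $|Z|^2\le\|y\|^2+|w|^2$.
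\end{proof}

Taking $f=0$ in \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:free}
\|e^{t\cA_N}x\|^2\le2e^{-t/4}\|x\|^2,\qquad\int_0^\infty e^{t/4}|\cC e^{t\cA_N}x|^2\d t\le4\|x\|^2 .
\end{equation}
The input contributes to the output through a causal convolution $\Gamma_Nf:=\gamma_N*f$. For finite $N$, $\gamma_N(t)=\cC e^{t\cA_N}\cB_N$. For $N=\infty$, $(\Gamma f)(t)=\cC m(t+\cdot)$ with $m(t)=\int_0^\infty e^{-s}f(t-s)\d s$, so that $|\gamma(t)|\le Ce^{-t}$. In all cases $\int e^{t/4}|\gamma_N|^2\d t\le C$. Consequently $\Gamma_N$ is bounded on $L^2(\R)$ uniformly in $N$, and
\begin{equation}\label{eq:io}
\|\Gamma_Nf\|_\infty\le C[f],\qquad\|\Gamma_N^*\psi\|_\infty\le C[\psi],\qquad\sup_{t\ge a}\|y(t)\|+[Z]\le C(\|y(a)\|+[f]).
\end{equation}

We next compute the frequency response. Components decouple, so we may take $d=1$. The formula for $p$ in the proof is of the type given in \cite[Prop.~3.2]{PM} for tau methods.

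\begin{lem}\label{lem:freq}
Let $N<\infty$, $\omega\in\R$, $z=i\omega$ and $p:=(z-\cA_N)^{-1}\cB_N1$, so that $\widehat\gamma_N(\omega)=\cC p$. Then
\begin{align}
\sup_\theta\big|p(\theta)-e^{z\theta}/(z+1)\big|&\le C2^{-N}&&\text{if }|\omega|\le N/2,\label{eq:low}\\
|\widehat\gamma_N(\omega)|+|\widehat\gamma(\omega)|&\le C/N&&\text{if }|\omega|\ge N/2,\label{eq:high}\\
|p(0)-1/(z+1)|&\le3/N^2&&\text{for all }\omega.\label{eq:head}
\end{align}
In particular $|\widehat\gamma_N-\widehat\gamma|\le C2^{-N}$ on $[-N/2,N/2]$, and $\|\Gamma_N-\Gamma\|_{L^2\to L^2}\le C/N$.
\end{lem}

\begin{proof}
By continuity we may assume $\omega\ne0$. By \eqref{eq:tau}, $zp-p'=\beta q'$ with $\beta=1-(z+1)p(0)$, and this forces $\beta\neq0$. Hence
\[
p=\beta(s-q),\qquad s:=\sum_{j\ge0}z^{-j}q^{(j)} .
\]
Write $s_0=s(0)$ and $s_1=s(-1)$. As $q(0)=1$ and $q(-1)=0$,
\begin{equation}\label{eq:ends}
p(0)=\beta(s_0-1),\qquad p(-1)=\beta s_1,\qquad\beta\,[(z+1)s_0-z]=1 .
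\end{equation}
Testing the equation with $\bar p$ gives $|p(-1)|^2-|p(0)|^2=2\operatorname{Re}(\beta\overline{p(0)})$, that is,
\begin{equation}\label{eq:unit}
|s_0|^2=1+|s_1|^2 .
\end{equation}

We have $P_n^{(j)}(0)=(-1)^{n+j}P_n^{(j)}(-1)=\frac{(n+j)!}{j!(n-j)!}$. With $Y_n:=\sum_jP_n^{(j)}(0)z^{-j}$, it follows that $2s_0=Y_N+Y_{N-1}$ and $2|s_1|=|Y_N-Y_{N-1}|$. The classical formula for the modulus of a spherical Hankel function \cite[\S10.49(iv)]{DLMF}, at the argument $\omega/2$, reads
\[
|Y_n|^2=\sum_{j=0}^n\binom{2j}j\frac{(n+j)!}{(n-j)!}\,\omega^{-2j}.
\]
By \eqref{eq:unit} and the parallelogram law, $|s_1|^2=\frac14(|Y_N|^2+|Y_{N-1}|^2-2)$. This is a polynomial in $\omega^{-2}$ with nonnegative coefficients. The coefficient of $\omega^{-2}$ is $N^2$, and that of $\omega^{-2N}$ is $\big((2N)!/(2\cdot N!)\big)^2\ge N^{2N}$. Therefore
\begin{equation}\label{eq:rho}
\rho:=1/|s_1|\le\min\big\{|\omega|/N,\ (|\omega|/N)^N\big\}\le\omega^2/N^2 .
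\end{equation}
Moreover $|(z+1)s_0-z|\ge|z+1|(|s_0|-1)\ge|z+1|\,|s_1|^2/(|s_1|+2)$, whence
\[
|\beta|\le\frac{\rho+2\rho^2}{|z+1|}\le\frac{3\omega^2}{N^2|z+1|}.
\]

Since $p(0)-1/(z+1)=-\beta/(z+1)$, we obtain \eqref{eq:head}. Next, $|p(-1)|=|\beta|/\rho\le1/|\omega|+2/N$ and $z\int p\d\theta=p(0)-p(-1)+\beta$. Together with $|\widehat\gamma|^2\le3/(1+\omega^2)$, this gives \eqref{eq:high}. Finally, $zs-s'=zq$ and $|q|\le1$, so variation of constants yields $|p(\theta)-e^{z\theta}p(0)|\le(2+|\omega|)|\beta|$. For $|\omega|\le N/2$ we have $\rho\le2^{-N}$, and \eqref{eq:low} follows.
\end{proof}

The initial history can be regarded as the effect of a past input. Extend $\varphi$ continuously, affinely on $[-2,-1]$ and by zero on $(-\infty,-2]$. For an input $f$ on $[0,T]$, let $\bar f$ be equal to $\varphi'+\varphi$ for $t<0$, to $f$ on $[0,T]$, and to zero afterwards.

\begin{lem}\label{lem:init}
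On $[0,T]$ we have $Z=\Gamma\bar f$ and $Z_N=\Gamma_N\bar f+e_N$, where
\[
\|e_N\|_\infty\le C,\qquad\|e_N\|_{L^1}+\|e_N\|_{L^2}\le C/N .
\]
Furthermore, if $y_N$ and $y$ are the corresponding states,
\begin{align}
\sup_t\|y_N-y\|+\|Z_N-Z\|_{L^2(0,T)}&\le CN^{-1}(1+\|f\|_{L^2}),\label{eq:L2err}\\
[Z_N-Z]&\le CN^{-1/2}(1+[f]).\label{eq:locerr}
\end{align}
\end{lem}

\begin{proof}
Let $m\in H^1(\R)$, $h=\dot m+m$ and $\xi(t)=\int_{-\infty}^te^{(t-s)\cA_N}\cB_Nh(s)\d s$. We claim that
\begin{equation}\label{eq:claim}
\|\xi(t)-m(t+\cdot)\|\le CN^{-1}\|h\|_{L^2}.
\end{equation}
Take $t=0$ and $\|h\|_{L^2}=\|m\|_{H^1}=1$. The part of $m$ with frequencies $|\omega|>N/2$ has $L^2$ norm $O(N^{-1})$, and thus value $O(N^{-1/2})$ at $0$. Subtract from it the multiple of $\sin(Nt/2)/(Nt/2)$ with the same value at $0$. We obtain a function $m^\sharp$ with
\[
m^\sharp(0)=0,\qquad\|m^\sharp\|_{L^2}\le C/N,\qquad\|m^\sharp\|_{H^1}\le C,
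\]
such that $m-m^\sharp$ has its frequencies in $[-N/2,N/2]$. By \eqref{eq:low} and Fourier inversion, $m-m^\sharp$ contributes at most $C\sqrt N2^{-N}$ to \eqref{eq:claim}. The history of $m^\sharp$ at time $0$ has norm at most $C/N$. For the associated $h^\sharp$ and $\xi^\sharp$, we integrate \eqref{eq:diss} from $-\infty$ and use \eqref{eq:head}:
\[
\tfrac12\|\xi^\sharp(0)\|^2\le2\int_{-\infty}^0m^\sharp\cdot h^\sharp\d t+\frac C{N^2}=2\int_{-\infty}^0|m^\sharp|^2\d t+\frac C{N^2}\le\frac C{N^2}.
\]
This proves \eqref{eq:claim}.

Now take $h=\bar f$. Then $x:=\Pi_N\varphi-\xi(0)=\Pi_N(\varphi-\xi(0))$ has norm at most $C/N$, and $y_N=\xi+e^{t\cA_N}x$. The bounds on $e_N:=\cC e^{t\cA_N}x$ follow from \eqref{eq:free} and from the inequality $|\tilde x(-1)|\le N\|\tilde x\|_{L^2}$, valid for $\tilde x\in\cH_N$. Estimate \eqref{eq:L2err} follows from \eqref{eq:claim} and Lemma~\ref{lem:freq}. To obtain \eqref{eq:locerr} on $[t,t+1]$, apply the $L^2$ bound on $\Gamma_N-\Gamma$ to the restriction of $\bar f$ to $[t-N,t+1]$, and the exponential decay of the kernels to the earlier part.
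\end{proof}

\subsection{Error estimates uniform in the horizon}

\subsubsection{Preliminaries}\label{sec:prelim}

We use the following assumptions.
\begin{itemize}
\item[(A1)] For each $R$ there is $r>0$ such that $F(t,Z)$ and $G(t,m)$ extend to bounded holomorphic functions on the complex $r$-neighborhood of $\R\times\{Z\in\R^{3d}:|Z|\le R\}$. For real arguments, $G\ge0$ and $G\ge c|m|^2-C$.
\item[(A2)] The derivatives $D_ZF$, $D^2_ZF$ and $D^2_mG$ are bounded for real arguments.
\item[(A3)] For real arguments, $m\cdot F(t,Z)\le C(1+|m|^2)(1+|Z|^2)$.
\end{itemize}

\begin{rem}
The extension property in (A1) holds for all real-analytic data that are autonomous or periodic in $t$. The conditions on $F$ in (A2) hold for the Ikeda equation, the Mackey--Glass equation with an even exponent, and periodically forced oscillators with a delayed $\tanh$ feedback, for all values of their coefficients. The weaker condition (A3) allows all quadratic nonlinearities, such as those of the Wright equation and of the cloud--rain model in \cite{CL26}, as well as the cubic Suarez--Schopf model.
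\end{rem}

\subsubsection{Nearly optimal inputs are nearly analytic}

Here only (A1) is assumed, and constants may depend on an additional bound $M$.

\begin{lem}\label{lem:analytic}
There are $\delta\in(0,1)$ and $C$ with the following property. For every $T>0$ and every input with $|f|\le M$ on $[0,T]$, there is a function $g$, real on $\R$, such that $g$ and $\cL_Z(\cdot,\Gamma g,g)$ are holomorphic and bounded by $C$ in the strip $|\operatorname{Im}t|<\delta$, and
\[
\int_0^T|f-g|^2\d t\le C\,X(f).
\]
\end{lem}

\begin{proof}
Extend $f$ by zero. The constants in this proof do not depend on $\delta$.

\emph{Step 1: construction of $g$.} Let $\mathfrak B$ be the set of holomorphic functions on the strip that are real on $\R$ and bounded by $2M+1$, with the supremum norm. Convolutions act along horizontal lines. We have $(\Gamma g)'(t)=\cC g(t+\cdot)-\Gamma g(t)$, so $\Gamma g$ and its derivative are bounded by $C\|g\|_\infty$. The same holds for $\Gamma^*$. In particular $|\operatorname{Im}\Gamma g|\le C\delta$ for $g\in\mathfrak B$. For small $\delta$, (A1) therefore allows us to define
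\[
\Phi(g):=\tF(\cdot,\Gamma g)-\mu^{-1}\Gamma^*\cL_Z(\cdot,\Gamma g,g).
\]
By the chain rule and the Cauchy estimates for $F$ and $G$,
\[
\|\Phi(g)\|_\infty+\|\Phi(g)'\|_\infty\le C,\qquad\|\Phi(g)'-\Phi(\tilde g)'\|_\infty\le C\|g-\tilde g\|_\infty\qquad(g,\tilde g\in\mathfrak B).
\]

Let $\Lambda$ be the convolution with $(4\pi\delta^2)^{-1/2}e^{-t^2/(4\delta^2)}$. Its symbol is $\sigma(\omega)=e^{-\delta^2\omega^2}$. The function $\Lambda f$ is entire and bounded by $e^{1/4}M\le 2M$ in the strip, and $\|(I-\Lambda)\psi\|_\infty\le2\delta\|\psi'\|_\infty$. For small $\delta$, the map $g\mapsto\Lambda f+(I-\Lambda)\Phi(g)$ is thus a contraction of $\mathfrak B$. Let $g$ be its fixed point, and put $h:=f-\Phi(g)$ on $\R$. Then $|h|\le C$ and
\begin{equation}\label{eq:fix}
f-g=(I-\Lambda)h,\qquad\cL_f+\Gamma^*\cL_Z=\mu(g-\Phi(g))=\mu\Lambda h,
\end{equation}
where the derivatives of $\cL$ are evaluated at $(t,\Gamma g,g)$.

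\emph{Step 2: end effects.} Let $\one$ be the indicator function of $[0,T]$. If $\mathcal P$ is the convolution with a finite measure $\pi$, then
\begin{equation}\label{eq:comm}
\|\one\,\mathcal P\psi-\mathcal P(\one\psi)\|_{L^1(\R)}\le2\|\psi\|_\infty\int|s|\d|\pi|(s),
\end{equation}
because $\int|\one(t)-\one(t-s)|\d t\le2|s|$. In integrals of products of bounded functions, we may therefore commute $\one$ with $\Gamma$, $\Gamma^*$ and $\Lambda$, at the price of an error bounded independently of $T$. Also, the outputs issued from $\varphi$ with the inputs $f$ and $g|_{[0,T]}$ differ from $\Gamma f$ and $\Gamma g$ by $O(e^{-t})$. Since $J(g)\ge v$, it follows that
\[
J(f)-v\ge\int_0^T\big[\cL(t,\Gamma f,f)-\cL(t,\Gamma g,g)\big]\d t-C .
\]

\emph{Step 3: convexity at high frequencies.} As $D_f^2\cL=\mu I$ and all arguments are bounded, the last integrand is at least
\[
\cL_Z\cdot\Gamma(f-g)+\cL_f\cdot(f-g)+\tfrac\mu4|f-g|^2-C_1|\Gamma(f-g)|^2 .
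\]
From \eqref{eq:fix}, \eqref{eq:comm} and Plancherel's theorem we obtain
\[
J(f)-v+C\ge\frac1{2\pi}\int_\R(1-\sigma)\Big[\mu\sigma+\frac\mu4(1-\sigma)-C_1|\widehat\gamma|^2(1-\sigma)\Big]\,|\widehat{\one h}|^2\d\omega .
\]
Now $|\widehat\gamma|^2(1-\sigma)\le3\delta^2$. If $3C_1\delta^2\le\mu/8$, the bracket is at least $\mu/8$, and the right-hand side is at least $\frac\mu8\|(I-\Lambda)(\one h)\|^2_{L^2}$. By \eqref{eq:comm} and \eqref{eq:fix}, this is at least $\frac\mu8\int_0^T|f-g|^2\d t-C$.
\end{proof}

\begin{thm}\label{thm:relative}
Assume (A1). For each $M$ there are $C,c>0$ such that, for all $N$, all $T>0$ and all inputs with $|f|\le M$,
\begin{align}
\|Z_N-Z\|^2_{L^2(0,T)}&\le C\big(N^{-2}X(f)+Te^{-cN}\big),\label{eq:relZ}\\
|J_N(f)-J(f)|&\le C\big(N^{-1}X(f)+Te^{-cN}\big).\label{eq:relJ}
\end{align}
\end{thm}

\begin{proof}
Let $\psi:=\one\,\cL_Z(\cdot,Z,f)$, and let $\chi$ be the convolution of $\one$ with the standard Gaussian. The function $\chi$ is entire, $\|\chi-\one\|_{L^2}\le C$, and $\|\chi(\cdot+is)\|_{L^2}^2\le CT$ for $|s|\le1$. With $g$ from Lemma~\ref{lem:analytic}, we have $Z-\Gamma g=\Gamma(\one(f-g))+O(e^{-t})$ on $[0,T]$. Hence
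\[
\|\bar f-\chi g\|^2_{L^2(\R)}+\|\psi-\chi\,\cL_Z(\cdot,\Gamma g,g)\|^2_{L^2(\R)}\le CX(f).
\]
If $\alpha$ is either $\chi g$ or $\chi\cL_Z(\cdot,\Gamma g,g)$, a shift of the contour to $\operatorname{Im}t=\pm\delta/2$ gives $\int e^{\delta|\omega|}|\widehat\alpha|^2\d\omega\le CT$. Therefore
\begin{equation}\label{eq:residual}
\int_{|\omega|\ge N/2}\big(|\widehat{\bar f}|^2+|\widehat\psi|^2\big)\d\omega\le C\big(X(f)+Te^{-\delta N/2}\big)=:E,
\end{equation}
while the integral over $\R$ is at most $C(1+T)$. Splitting the frequencies at $N/2$ and applying Lemma~\ref{lem:freq}, we find
\[
\|(\Gamma_N-\Gamma)\bar f\|_{L^2}^2\le\frac{CE}{N^2}+\frac{C(1+T)}{4^N},\qquad
\Big|\int\psi\cdot(\Gamma_N-\Gamma)\bar f\d t\Big|\le\frac{CE}N+\frac{C(1+T)}{2^N}.
\]
The first inequality and Lemma~\ref{lem:init} give \eqref{eq:relZ}, since $X(f)\ge1$. By \eqref{eq:io} and the same lemma, $Z$ and $Z_N$ are uniformly bounded, so that
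\[
\Big|J_N(f)-J(f)-\int_0^T\psi\cdot(Z_N-Z)\d t\Big|\le C\|Z_N-Z\|^2_{L^2(0,T)} .
\]
The second inequality and $\|e_N\|_{L^1}\le C/N$ now give \eqref{eq:relJ}.
\end{proof}

\subsubsection{Bounds on optimal inputs}

To apply Theorem~\ref{thm:relative} we need bounds independent of $N$ and $T$. They come from comparison arguments of the kind used in turnpike theory \cite{Zas}. Write $V:=v^T_N$, and define the \emph{excess} of a solution of \eqref{eq:lin} on $[a,b]\subset[0,T]$ by
\[
\cE(a,b):=\int_a^b\cL(t,Z,f)\d t+V(b,y(b))-V(a,y(a)).
\]
It is additive over adjacent intervals, and nonnegative by dynamic programming.

\begin{lem}\label{lem:bounds}
Assume (A1)--(A2). Let $N\le\infty$, $0\le a\le b\le T$ and $x,x'\in\cH_N$.
\begin{itemize}
\item[(i)] Optimal inputs from $(a,x)$ exist, and they satisfy $\|u\|_\infty+[f]+\sup_t\|y\|\le C(1+\|x\|)$.
\item[(ii)] $|V(a,x)-V(a,x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$.
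\item[(iii)] $V(a,x)-V(b,x')\le C(1+\|x\|^2+\|x'\|+b-a)$.
\item[(iv)] If $f^\circ$ is optimal from $(a,x)$, then every input $f$ applied from $(a,x)$ satisfies
\[
\cE(a,b)\le C(1+\|x\|)\int_a^b|f-f^\circ|^2\d t .
\]
\end{itemize}
\end{lem}

\begin{proof}
In \eqref{eq:diss}, use $2m\cdot f\le\epsilon|f|^2+|m|^2/\epsilon$ with $\epsilon$ small, together with $|f|^2\le C(1+|u|^2+|Z|^2)$ and $|m|^2+|u|^2\le C(1+\cL)$. This gives, for every input,
\begin{equation}\label{eq:coer}
\sup_{[a,b]}\|y\|^2+\int_a^b(\|y\|^2+|f|^2)\d t\le C\Big(\|y(a)\|^2+b-a+\int_a^b\cL\d t\Big).
\end{equation}
We also have $\cL\le C(1+|Z|^2+|f|^2)$ and $|\cL_Z|\le C(1+|Z|+|f|)$. By \eqref{eq:free} and \eqref{eq:io}, the latter implies
\begin{equation}\label{eq:lip}
|I_N(a,T;x,f)-I_N(a,T;x',f)|\le C(1+[f]+\|x\|+\|x'\|)\|x-x'\| .
\end{equation}

(i) Minimizing sequences are bounded in $L^2$ by \eqref{eq:coer}. Since $\Gamma_N$ is compact on $L^2(a,T)$ and $\cL$ is convex in $f$, a minimizer $f$ exists. Put $M:=1+\|x\|+[f]$, so that $\|y\|\le CM$.

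For $a\le t_1<t_2\le T$, compare $f$ with the input obtained by setting it to zero on $[t_1,t_2]$. The new cost on that interval is at most $C(t_2-t_1+\|y(t_1)\|^2)$, and \eqref{eq:lip} controls the change of cost after $t_2$. With \eqref{eq:coer}, optimality gives
\begin{equation}\label{eq:compare}
\int_{t_1}^{t_2}(\|y\|^2+|f|^2)\d t\le C(t_2-t_1)+CM\big(\|y(t_1)\|+\|y(t_2)\|\big),
\end{equation}
where $\|y(t_2)\|$ may be omitted if $t_2=T$. The right-hand side is at most $C(t_2-t_1+M^2)$. Thus every subinterval of $[a,T]$ of length $\ell\ge1$ contains a time at which
\begin{equation}\label{eq:good}
\|y\|^2\le C(1+M^2/\ell).
\end{equation}
Any subinterval of length at most one lies in some $[t_1,t_2]$ of length at most $2\ell+1$, each of whose endpoints either satisfies \eqref{eq:good} or is the corresponding endpoint of $[a,T]$. Hence \eqref{eq:compare} yields
\[
[f]^2\le C\ell+CM\big(1+\|x\|+M/\sqrt\ell\big).
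\]
For a large fixed $\ell$ we conclude that $M\le C(1+\|x\|)$. The first variation vanishes at $f$, that is,
\begin{equation}\label{eq:EL}
\mu u=-\Gamma_N^*\big(\one_{[a,T]}\cL_Z(\cdot,Z,f)\big)\quad\text{on }[a,T].
\end{equation}
The bound on $u$ follows from \eqref{eq:io}.

(ii) Apply \eqref{eq:lip} to optimal inputs.

(iii) Follow an optimal trajectory from $(b,x')$ and take $\ell=1+\|x'\|$ in \eqref{eq:good}. There is $t\in[b,b+\ell]$ such that $t=T$ or $\|y(t)\|^2\le C\ell$. By (ii) and $\cL\ge0$,
\[
V(b,x')\ge V(t,y(t))\ge V(t,0)-C\ell .
\]
On the other hand, (ii) and the zero input give $V(a,x)\le V(t,0)+C(1+\|x\|^2+t-a)$.

(iv) Continue $f$ by $f^\circ$ after time $b$, and expand the total cost at $f^\circ$. The first variation vanishes. By (A2), the Taylor remainder of $\cL$ is at most $C(1+|u^\circ|)(|Z-Z^\circ|^2+|f-f^\circ|^2)$. We conclude by (i) and the $L^2$ bound on $\Gamma_N$.
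\end{proof}

\subsubsection{Value functions}

\begin{thm}\label{thm:value}
\textup{(i)} Assume (A1)--(A2). There are $C,c,N_0>0$ such that, for all $N\ge N_0$, $T>0$ and $\|\varphi\|_{H^1}\le\kappa$,
\begin{equation}\label{eq:main}
\big|v^T(0,\varphi)-v^T_N(0,\Pi_N\varphi)\big|\le C\Big(\frac1N+Te^{-cN}\Big).
\end{equation}
In particular, $|\lambda-\lambda_N|\le Ce^{-cN}$.

\textup{(ii)} Assume (A1) and (A3). There is $R_0$ such that, for each $R\ge R_0$, the same conclusions hold when the reduced problem is restricted to inputs with $|f|\le R$. The constants then depend on $R$. The problem for the DDE remains unconstrained.
\end{thm}

\begin{proof}
Suppose that the DDE has an optimal input $f^*$ bounded by some $M$ independent of $T$. Since $X(f^*)=1$, Eq.~\eqref{eq:relJ} gives
\[
J_N(f^*)\le v+C(N^{-1}+Te^{-cN}).
\]
For $N\ge C$ and every input with $|f|\le M$, it also gives
\[
J_N(f)-v\ge\Big(1-\frac CN\Big)(J(f)-v)-\frac CN-CTe^{-cN}\ge-C(N^{-1}+Te^{-cN}).
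\]
Hence \eqref{eq:main} holds for the infimum of $J_N$ over $|f|\le M$.

(i) By Lemma~\ref{lem:bounds}(i), optimal processes of either problem have bounded $\|u\|_\infty$ and $[f]$. Their outputs are bounded by \eqref{eq:io} and Lemma~\ref{lem:init}, and so are their inputs $f=\tF+u$. For large $M$, the restriction $|f|\le M$ therefore has no effect.

(ii) It suffices to bound $f^*$. By (A3), solutions of \eqref{eq:dde} satisfy
\begin{equation}\label{eq:log}
\frac{\mathrm d}{\mathrm dt}\log(1+|m|^2)\le C(1+|Z|^2)+|u|,\qquad\int_a^b|Z|^2\d t\le3\int_{a-1}^b|m|^2\d t .
\end{equation}
For fixed $T$, a bound on the cost thus bounds $m$ uniformly, and then in $H^1$. So a minimizer exists. Put $L_0:=\sup_t\cL(t,0,0)$, and call a block $[4j,4j+4]\subset[0,T]$ \emph{good} if the minimizer spends at most $4L_0+1$ on it. In a good block, $|m|\le C$ at some point of $[4j+1,4j+2]$, and hence on $[4j+2,4j+4]$ by \eqref{eq:log}. The equation then bounds the history at time $4j+4$ in $H^1$.

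Let $a$ be $0$ or the right endpoint of a good block. Let $b$ be the next such endpoint, or $T$ if there is none. In the first case, replace $m$ on $[a,b-1]$ by the function with the same end values that vanishes on $[a+1,b-2]$ and is affine on the two remaining intervals. This leaves the history at time $b$ unchanged. In the second case, let $m$ go affinely to zero in unit time and stay there. In both cases optimality shows that the cost of the minimizer on $[a,b]$ is at most $L_0(b-a)+C$.

If $[a,b]$ contains $n$ blocks that are not good, then $(4L_0+1)n\le4L_0(n+1)+C$. Thus $b-a$ and the cost on $[a,b]$ are bounded. By \eqref{eq:log}, $m$ is bounded independently of $T$. So are $[u]$ and $[\cL_Z]$, and \eqref{eq:EL} bounds $u$ and $f^*$.
\end{proof}

No bound decaying faster than exponentially can replace $e^{-cN}$, even for $F=0$.

\begin{prop}\label{prop:sharp}
Let $d=\mu=1$, $F=0$ and $G=\frac12(m-r(t))^2$. There is a $2\pi$-periodic real-analytic function $r$ such that $|\lambda_N-\lambda|\ge e^{-CN}$ for infinitely many $N$.
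\end{prop}

\begin{proof}
Take $r(t)=\sum_je^{-\omega_j}\cos\omega_jt$ with increasing positive integers $\omega_j$. The cost is convex, and the periodic input of least mean cost satisfies $\cL_f+\Gamma_N^*\cL_Z=0$. By convexity, \eqref{eq:comm} and the boundedness of optimal inputs, its mean cost is $\lambda_N$.

At frequency $\omega$, Eq.~\eqref{eq:ends} gives $\widehat u=(z+1/D)\widehat m$ with $D:=s_0-1$, whereas $\widehat u=z\widehat m$ for the DDE. Minimizing frequency by frequency, we find $\lambda_N-\lambda=\frac14\sum_je^{-2\omega_j}\Delta_N(\omega_j)$, where
\[
\Delta_N(\omega):=\frac1{1+\omega^2}-\frac1{1+|z+1/D|^2}=\frac{1+2\operatorname{Re}(zD)}{(1+\omega^2)(|D|^2+|1+zD|^2)} .
\]
The numerator is a polynomial of degree less than $N$ in $N/\omega$, with value $1+2N^2$ at $0$. Interpolate it at the points $N/(N+l)$, $0\le l\le N$, whose mutual distances are at least $|l-l'|/(4N)$. The moduli at $0$ of the Lagrange polynomials have sum at most $(8N)^N/N!\le(8e)^N$. Moreover, $|D|\le\sum_j(4N)^j/j!=e^{4N}$ for $\omega\ge N$. Hence there is an integer $\omega(N)\in[N,2N]$ with $|\Delta_N(\omega(N))|\ge e^{-CN}$.

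We have $|\Delta_N|\le1$, and \eqref{eq:rho} gives $\Delta_N(\omega)=O((\omega/N)^N)$ for fixed $\omega$. Take $\omega_j=\omega(N_j)$ with $N_j$ growing sufficiently fast. For $N=N_j$, the modulus of the $j$th term of the series is then at least twice the sum of the moduli of all the others.
\end{proof}

\section{Feedback from the reduced HJB equation}\label{sec:feedback}

We assume (A1)--(A2) in this section. The function $v_N^T$ is a viscosity solution of the reduced HJB equation
\begin{equation}\label{eq:hjb}
\partial_tV+\big\langle\nabla V,\cA_Nx+\cB_N\tF(t,\cC x)\big\rangle-\frac1{2\mu}|\cB_N^*\nabla V|^2+G(t,x(0))=0
\end{equation}
on $\cH_N$. At points of differentiability, reduced optimal controls are given by the law $u=-\mu^{-1}\cB_N^*\nabla V$ used in \cite{CKL}. As this law may be discontinuous, we close the loop by sampling, in the tradition of \cite{KrS}.

\subsection{The controller}

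The measured solution $m(t)$ of the DDE drives the linear filter
\begin{equation}\label{eq:filter}
\dot\eta=\cA_N\eta+(\cA_N+I)\cB_Nm(t),\qquad\xi:=\eta+\cB_Nm(t),\qquad\xi(0)=\Pi_N\varphi .
\end{equation}
This filter has dimension $dN$ and does not depend on $F$ or $G$. Choose sampling times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le1$, which reach $T$ if $T<\infty$ and tend to infinity if $T=\infty$. The control law is
\begin{equation}\label{eq:law}
u=u^j\ \text{ on }[t_j,t_{j+1}),\quad\text{where $u^j$ is any reduced optimal control from }(t_j,\xi(t_j)).
\end{equation}

For $T=\infty$ the total cost is in general infinite, and \eqref{eq:law} is understood as follows. Fix $N$. By Lemma~\ref{lem:bounds}(i)--(ii) and dynamic programming, the functions $v_N^T-v_N^T(0,0)$ are locally Lipschitz in $(t,x)$, uniformly in $T$. They converge along a sequence $T_n\to\infty$ to a function $V$, which solves \eqref{eq:hjb} for $t>0$. By \eqref{eq:EL}, the optimal controls from a given $(a,x)$ are Lipschitz, uniformly in $T$. We call any of their locally uniform limits along a subsequence of $(T_n)$ a reduced optimal control. All the inequalities of Lemma~\ref{lem:bounds}, as well as $\cE\ge0$, pass to the limit with the same constants.

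\subsection{Error estimates in closed loop}

We first show that a trajectory with locally small excess stays bounded.

\begin{lem}\label{lem:local}
There are $\ell_0$ and $C$ with the following property. If a solution of \eqref{eq:lin} on $[0,b_0]$ satisfies $\cE(a,b)\le1$ whenever $b-a\le\ell_0$, then $[f]+\sup_t\|y\|\le C(1+\|y(0)\|)$ on $[0,b_0]$.
\end{lem}

\begin{proof}
If $\cE(a,b)\le1$, Lemma~\ref{lem:bounds}(iii) bounds $\int_a^b\cL\d t$ by $C(1+\|y(a)\|^2+\|y(b)\|+b-a)$. Inserting this into \eqref{eq:coer} and absorbing $\|y(b)\|$, we get
\begin{equation}\label{eq:step}
\sup_{[a,b]}\|y\|^2+\int_a^b(\|y\|^2+|f|^2)\d t\le C_2(1+\|y(a)\|^2+b-a),
\end{equation}
with $C_2\ge1$. Take $\ell_0=4C_2$. If $a+\ell_0\le b_0$, there is then $a'\in[a+\ell_0/2,a+\ell_0]$ with $\|y(a')\|^2\le\frac12(\|y(a)\|^2+1+\ell_0)$. Iterating from $a=0$ produces times at which $\|y\|^2\le\max\{\|y(0)\|^2,1+\ell_0\}$. Apply \eqref{eq:step} from each of them.
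\end{proof}

We allow a disturbance $\zeta$, unknown to the controller, so that \eqref{eq:dde} is driven by $u+\zeta$. It may also represent an error in the computed control.

\begin{thm}\label{thm:feedback}
Assume (A1)--(A2). There are $C,c,N_0,\epsilon_0>0$, independent of the horizon and of the sampling times, such that the following holds for $N\ge N_0$, $\|\varphi\|_{H^1}\le\kappa$ and $\|\zeta\|_\infty\le\epsilon_0$. The solution of the DDE in closed loop with \eqref{eq:filter}--\eqref{eq:law} is bounded by $C$. If $T<\infty$,
\begin{equation}\label{eq:fbT}
\cJ^T(\varphi,u+\zeta)-v^T(0,\varphi)\le C\Big(\frac1N+Te^{-cN}+\int_0^T|\zeta|^2\d t\Big).
\end{equation}
If $T=\infty$, then for every $S>0$,
\begin{equation}\label{eq:fbS}
\cJ^S(\varphi,u+\zeta)-v^S(0,\varphi)\le C\Big(1+Se^{-cN}+\int_0^S|\zeta|^2\d t\Big).
\end{equation}
In particular, for $\zeta=0$, $\limsup_{S\to\infty}\cJ^S(\varphi,u)/S\le\lambda+Ce^{-cN}$.
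\end{thm}

\begin{proof}
The input of the DDE is $f=\dot m+m=\tF(t,Z)+u+\zeta$. By \eqref{eq:filter}, $\dot\xi=\cA_N\xi+\cB_Nf$. Thus $\xi$ is the GK trajectory with the same input, and $\cC\xi=Z_N$. Let $\cE$ be its excess, and put
\[
\nu:=\tF(t,Z)-\tF(t,Z_N)+\zeta .
\]

\emph{Step 1: the excess is quadratic in $\nu$.} Let $f^j$ and $Z^j$ be the input and output of the reduced optimal process chosen at $t_j$. On $[t_j,t_{j+1}]$,
\begin{equation}\label{eq:gron}
f-f^j=\nu+\tF(t,Z_N)-\tF(t,Z^j),\qquad|Z_N-Z^j|^2(t)\le C\int_{t_j}^t|f-f^j|^2\d s .
\end{equation}
Gronwall's lemma, on an interval of length at most one, and Lemma~\ref{lem:bounds}(iv) give
\begin{equation}\label{eq:excess}
\cE(t_j,b)\le C(1+\|\xi(t_j)\|)\int_{t_j}^b|\nu|^2\d t,\qquad t_j\le b\le t_{j+1}.
\end{equation}

\emph{Step 2: boundedness.} Let $M_0$ be the bound that Lemma~\ref{lem:local} provides for the initial states $\Pi_N\varphi$. We prove by induction that $[f]+\sup_t\|\xi\|\le M_0$ on $[0,t_j]$. If this holds for some $j$, then $|u|\le C(1+M_0)$ on $[0,t_{j+1}]$ by Lemma~\ref{lem:bounds}(i). On the same interval,
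\[
|Z(t)|=|\Gamma\bar f(t)|\le C\Big(1+M_0+\int_{t_j}^{\max(t,t_j)}|f|\d s\Big).
\]
For $\epsilon_0\le1$, Gronwall's lemma gives $|f|\le M_1:=C(1+M_0)$ on $[0,t_{j+1}]$. By \eqref{eq:locerr}, we have there $[\nu]\le CN^{-1/2}(1+M_1)+\epsilon_0$.

An interval of length at most $\ell_0$ is covered by sampling intervals of total length at most $\ell_0+2$. By \eqref{eq:excess}, its excess is at most one if $N_0$ is large and $\epsilon_0$ is small, independently of $j$. Lemma~\ref{lem:local} closes the induction. In particular $|f|\le M_1$ at all times, and $m$ is bounded.

\emph{Step 3: absorption.} Take $S=T$ if $T<\infty$, and any $S>0$ otherwise. Let $J,J_N,v,v_N$ and $X=X(f)$ refer to the horizon $S$, so that $J(f)=\cJ^S(\varphi,u+\zeta)$. Summing \eqref{eq:excess} and using \eqref{eq:relZ}, we get
\[
\cE(0,S)\le C\Big(\frac X{N^2}+Se^{-cN}+\int_0^S|\zeta|^2\d t\Big).
\]
If $T<\infty$, then $J_N(f)-v_N=\cE(0,T)$. By \eqref{eq:relJ} and \eqref{eq:main},
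\[
X-1=(J(f)-J_N(f))+\cE(0,T)+(v_N-v)\le C\Big(\frac XN+Te^{-cN}+\int_0^T|\zeta|^2\d t\Big).
\]
For $N\ge2C$ this proves \eqref{eq:fbT}.

If $T=\infty$, let $\xi^*$ be a reduced optimal trajectory for the horizon $S$. Its excess is nonnegative, so $V(0,\xi(0))\le v_N+V(S,\xi^*(S))$. Both $\xi(S)$ and $\xi^*(S)$ are bounded, and Lemma~\ref{lem:bounds}(ii) gives $J_N(f)-v_N\le\cE(0,S)+C$. The same absorption proves \eqref{eq:fbS}.
\end{proof}

\section{Application to the Wright equation}\label{sec:wright}

The amplitude reduction problem of \cite[Sect.~3]{CKL} is
\begin{equation}\label{eq:wright}
\dot m=-m(t-\tau)(1+m(t))+u,\qquad\cJ^T(\varphi,u)=\frac12\int_0^T(m^2+\mu u^2)\d t .
\end{equation}
After rescaling time, $\tF(Z)=m-\tau w(1+m)$, which satisfies (A3) but not (A2). Since the target is an equilibrium, the optimal cost stays finite as $T\to\infty$. This allows us to dispense with the rate limit and with the term $Te^{-cN}$. In this section, values and optimal controls for $T=\infty$ refer to the total cost over $[0,\infty)$.

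\begin{thm}\label{thm:wright}
Let $\tau,\mu,\kappa>0$ be arbitrary. There are $C$ and $N_0$ such that, for $N\ge N_0$, $0<T\le\infty$ and $\|\varphi\|_{H^1}\le\kappa$, the unconstrained GK approximation of \eqref{eq:wright} satisfies
\[
|v^T(0,\varphi)-v^T_N(0,\Pi_N\varphi)|\le C/N .
\]
The undisturbed closed loop with \eqref{eq:filter}--\eqref{eq:law} satisfies $\cJ^T(\varphi,u)\le v^T(0,\varphi)+C/N$. If $T=\infty$, its solution tends to zero as $t\to\infty$.
\end{thm}

\begin{proof}
Since $m^2\le C\cL$ and $m^2\le2W$, we have
\[
2mf=2mu+2m^2-2\tau mw(1+m)\le\tfrac18w^2+C\cL\,(1+W).
\]
By \eqref{eq:diss} and Gronwall's lemma, bounds on $\|y(a)\|$ and $\int_a^b\cL\d t$ imply bounds on $\sup_{[a,b]}\|y\|$ and $\|Z\|_{L^2(a,b)}$, and then on $\|f\|_{L^2(a,b)}$. These bounds are uniform in $a$, $b$ and $N\le\infty$. The zero input costs at most $C(\|y(a)\|^2+\|y(a)\|^4)$ by \eqref{eq:free}. Hence optimal inputs exist, by weak lower semicontinuity on bounded intervals, and their $L^2$ norms are bounded in terms of $\|y(a)\|$.

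Now $u=f-m+\tau w+\tau mw$. The maps $(y(a),f)\mapsto m\in L^2\cap L^\infty$ and $(y(a),f)\mapsto w\in L^2$ are linear and uniformly bounded on $\cH_N\times L^2$. The cost therefore has a uniformly bounded second derivative on bounded sets, and Lemma~\ref{lem:bounds}(iv) holds on such sets. By \eqref{eq:L2err}, for $f$ in a bounded subset of $L^2$,
\begin{equation}\label{eq:werr}
|J_N(f)-J(f)|+\|\tF(Z_N)-\tF(Z)\|_{L^2}\le C/N .
\end{equation}
Applying this to the two optimal inputs proves the estimate on the values.

In closed loop, we show by induction that $\int_0^{t_j}\cL(Z_N,f)\d t\le v_N+1$. If this holds for some $j$, then $\|f\|_{L^2(0,t_j)}$ is bounded, as are $\|\xi(t_i)\|$ and the $L^2$ norms of $u^i,f^i,Z^i$ for $i\le j$. On $[t_j,t_{j+1}]$ the DDE is linear in $m(t)$, with a known bounded coefficient. Its solution therefore exists there, and $\|f\|_{L^2(0,t_{j+1})}$ is bounded independently of $j$. By \eqref{eq:werr}, $\|\nu\|_{L^2(0,t_{j+1})}\le C/N$.

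In \eqref{eq:gron} we now have $|\tF(Z_N)-\tF(Z^i)|\le C(1+|w^i|)|Z_N-Z^i|$. As $w^i$ is bounded in $L^2$, Gronwall's lemma still applies and gives $\cE(0,t_{j+1})\le C/N^2$. Since $V\ge0$,
\[
\int_0^{t_{j+1}}\cL(Z_N,f)\d t\le v_N+C/N^2,
\]
which closes the induction for large $N$. Thus $J_N(f)\le v_N+C/N^2$ and $f$ is bounded in $L^2$, so \eqref{eq:werr} gives $J(f)\le v+C/N$. If $T=\infty$, then $\dot m+m\in L^2(0,\infty)$, and hence $m(t)\to0$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The estimates of \cite{CKL} express the error through residual energies, whose smallness was checked numerically near a Hopf bifurcation. Inequality \eqref{eq:residual} bounds a residual energy, measured in temporal frequency, from near-optimality alone. Under (A1)--(A2), an HJB equation in dimension $O(\log(1/\varepsilon))$ is consequently enough to control the DDE within $\varepsilon$ of the optimal long-run cost, whatever the uncontrolled dynamics.

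We have not tracked the dependence of $C$, $c$ and $N_0$ on the delay, so the results do not certify a particular small dimension, such as the six modes used in \cite{CKL}. Nor have we optimized the exponent of the term $1/N$. Theorem~\ref{thm:feedback} relies on the filter \eqref{eq:filter} and does not cover the static feedback of the projected history $\Pi_Nm(t+\cdot)$. Finally, control constraints and partial actuation both prevent the change of variable from $u$ to $f$. Whether an estimate like \eqref{eq:main} holds for partially actuated systems under a controllability assumption remains open.

\end{document}
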